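# Sharp limits of linear RNNs for tracking a random walk in Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent neural networks (RNNs) with a softmax readout often come close to the Bayes filter of a hidden Markov model. How close can the best one come when its width is unlimited? We answer this for a symmetric, aperiodic, finite-range random walk on a torus with $n$ sites. The network's input is a sequence of images in which the occupied pixel is raised by $\beta$ above unit Gaussian noise. In two dimensions, the least log-loss for the current position is

$$(1-\beta^2/\beta_c^2)_+\log n+O(1),\qquad \beta_c^2=8\pi\sqrt{\det\Sigma},$$

for $\beta\neq\beta_c$, where $\Sigma$ is the step covariance. An explicit network of width $n$ attains it. The threshold is caused by the architecture: the Bayes filter has bounded loss at every $\beta>0$, and so do two linear layers joined by one multiplicative gate. In three or more dimensions, and on bounded-degree expanders, gating no longer suffices. Stacks of linear recurrences with fixed depth and polynomial gates of fixed degree have loss at least $(1-o(1))\log n$ at every width, although the Bayes loss is bounded once $\beta$ exceeds a constant.

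## 1 Introduction

Sequence models trained on the output of a hidden Markov model (HMM) often come to represent its belief state, the posterior over the hidden state [1]. Mah et al. [2] found that a *linear RNN*, meaning a linear recurrence followed by a softmax, can do so too, and asked when such a network is enough. Under positivity assumptions, they classified the HMMs that it filters exactly from every positive prior. For other HMMs, they bounded the error of an explicit "solution family" of networks. This leaves open how good the best linear RNN is, whether width can make up for linearity, and what depth adds.

Here we settle these questions for a standard filtering problem: locating a randomly moving target from images with Gaussian pixel noise. The table gives the least log-loss for the current position, as the number of sites $n$ grows at a fixed signal strength $\beta$. Guessing uniformly costs $\log n$. A linear RNN receives the pixel values as its input. A gated stack has fixed depth and polynomial gates of fixed degree. Width is unlimited in both cases, and the walks are symmetric and aperiodic with boundedly many possible steps.

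| walk | Bayes filter | linear RNN | gated stack |
|---|---|---|---|
| ring | $O(1)$ | $O(1)$ | $O(1)$ |
| 2-torus, $\beta>\beta_c$ | $O(1)$ | $O(1)$ | $O(1)$ |
| 2-torus, $\beta=\beta_c$ | $O(1)$ | $\Theta(\sqrt{\log n})$ | $O(1)$, two layers |
| 2-torus, $\beta<\beta_c$ | $O(1)$ | $(1-\beta^2/\beta_c^2)\log n+O(1)$ | $O(1)$, two layers |
| $d$-torus with $d\ge3$, or expander | $O(1)$ for large $\beta$ | $\log n-O(1)$ | $(1-o(1))\log n$ |

The answer depends on how often two independent copies of the hidden walk meet. In the plane, the solution family of Mah et al. is within $O(1)$ of the best linear RNN of any width whenever $\beta\ne\beta_c$.

## 2 Prior Work

**Linear recurrences as filters.** Rao [3] proposed linear recurrences on log-beliefs as a model of neural inference. Zhao et al. [4] showed that they are exact for deterministic transitions and rate-optimal for nearly deterministic ones. The approximation guarantees in [2, 4] concern particular networks on a fixed state space. We optimize over all networks and let the state space grow.

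**Limits of recurrent architectures.** Lower bounds for deep state space models typically use complexity conjectures [5], finite precision [6], or limited memory [7], or they rule out only exact computation [8]. Ours concern expected loss and allow arbitrary real weights and widths. Such bounds need some restriction on the nonlinearity, because linear recurrences followed by general multilayer perceptrons are universal [9].

**Paths hidden in noise.** Our observation model is the planted directed polymer of Kim and Lamacraft [10]. McCulloch and Nahum [11] argue by methods of statistical physics that the planar Bayes filter stays pinned to the target at every contrast. Our bounds for the Bayes filter are therefore expected. The new results concern the networks.

Several proof ideas come from earlier work:

- The weights on the ring follow the harmonic weighting of Arias-Castro et al. [12].
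- The gate computes a recurrent version of the quadratic form in Lacoin's proof of very strong disorder for planar polymers [13].
- The Bayes bound for transient walks adapts Viterbi's error analysis [14].
- The planar first-moment calculation is the usual one for Gaussian multiplicative chaos [15].
- The lower bound for linear RNNs is related to the minimum information principle [16].
- Controlling polynomials through overlap moments is standard in the low-degree method [17, 18]. That method usually bounds correlations or squared errors, whereas we must control the ranking of $n$ polynomials at once.

## 3 Noisy Frames, Forward Filters, and Recurrent Networks

Let $x_0,x_1,\dots$ be a Markov chain on $n$ sites with a symmetric transition matrix $T$ and uniform $x_0$. At each time $t\ge1$ we observe a frame

$$\mathbf y_t=\beta\,\mathbf e_{x_t}+\mathbf z_t\in\mathbb R^n,\tag{1}$$

where $\beta>0$, $\mathbf e_x$ is a standard basis vector, and the $\mathbf z_t$ are independent standard Gaussian vectors. The belief state $\mathbf p_t$ is the normalization of the vector $\boldsymbol\rho_t$ given by the forward filter

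$$\log\boldsymbol\rho_t=\log(T\boldsymbol\rho_{t-1})+\beta\mathbf y_t,\qquad\boldsymbol\rho_0=\mathbf 1/n .$$

A linear RNN of any width is

$$\mathbf h_t=F\mathbf h_{t-1}+G\mathbf y_t,\qquad\hat{\mathbf p}_t=\operatorname{softmax}(M\mathbf h_t+\mathbf b).$$

The solution family of [2] exchanges $T$ with the logarithm in the forward filter. Here it gives

$$\mathbf h_t=T\mathbf h_{t-1}+\beta\mathbf y_t,\qquad\mathbf h_0=0,\qquad\hat{\mathbf p}_t=\operatorname{softmax}(\mathbf h_t).\tag{2}$$

A *gated stack* has layers

$$\mathbf h^{(l)}_t=F_l\mathbf h^{(l)}_{t-1}+g_l\big(\mathbf y_t,\mathbf h^{(1)}_t,\dots,\mathbf h^{(l-1)}_t\big),\qquad l=1,\dots,L,$$

where each $g_l$ is a polynomial map of degree at most $q$. Its logits are affine in the states, so they are polynomials of degree at most $q^L$ in $\mathbf y_{1:t}$. The logits of a linear RNN have degree at most one.

We score a network by its loss

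$$\mathbb E[-\log\hat p_t(x_t)]=H(x_t\mid\mathbf y_{1:t})+\mathbb E\,D_{\rm KL}(\mathbf p_t\|\hat{\mathbf p}_t).$$

When the Bayes loss is bounded, the loss therefore equals the KL error of the belief state up to $O(1)$.

**Definition 1.** Let $\mathcal L_D(t)$ be the infimum of the loss over all logits of degree at most $D$ in $\mathbf y_{1:t}$, and let $\mathcal L_*(t)=H(x_t\mid\mathbf y_{1:t})$. Both are nonincreasing in $t$ by stationarity. We write $\mathcal L_D$ and $\mathcal L_*$ for their limits.

A lower bound on $\mathcal L_D$ thus holds at every time, for every width and every choice of weights.

## 4 Trackable Random Walks

Each main result uses one of the following assumptions.

**Assumption 1.** The sites form the torus $\mathbb Z_N^d$, so $n=N^d$. The steps have a fixed law $\kappa$ on $\mathbb Z^d$ that is symmetric and finitely supported, has $\kappa(0)>0$, and generates $\mathbb Z^d$. Its covariance is $\Sigma$.

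**Assumption 2.** There are constants $\Delta$, $A$ and $\gamma>1$, independent of $n$, such that each column of $T$ has at most $\Delta$ nonzero entries and

$$|T^j(z,x)-1/n|\le A(1+j)^{-\gamma}\qquad\text{for all }j\ge0\text{ and all }x,z.$$

Assumption 2 expresses transience. It holds on tori with $d\ge3$ (Lemma 1). It also holds on bounded-degree expanders, by which we mean that the nontrivial eigenvalues of $T$ stay away from $\pm1$. Throughout, constants may depend on $\beta$, $D$ and the data in these assumptions, but not on $n$ or $t$.

The starting point applies to every HMM with additive Gaussian noise. A linear RNN can do no better than an ideal observer who sees, in the same noise, only the *average* past given the present state (Theorem 1). For Equation 1 this gives

$$\mathcal L_1\ge\log n-\frac{\beta^2}{2}\,\mathcal K,\qquad\mathcal K=\frac1n\sum_{j\ge0}\big(\operatorname{tr}T^{2j}-1\big).\tag{3}$$

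Here $\mathcal K$ is the expected number of meetings of two independent walks from a common uniform start, in excess of the stationary rate.

### 4.1 A sharp threshold in the plane

Under Assumption 1 with $d=2$, the quantity $\mathcal K$ has order $\log n$, so the two terms of Equation 3 compete. The bound is attained (Theorem 2):

$$\mathcal L_1=\Big(1-\frac{\beta^2}{\beta_c^2}\Big)_+\log n+O(1)\quad\text{for }\beta\ne\beta_c,\qquad\beta_c^2=8\pi\sqrt{\det\Sigma}.\tag{4}$$

Equation 2 achieves this loss for all $t\ge N^2$. For example, if each coordinate independently moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, then $\beta_c^2=4\pi$.

To see where the constant comes from, put $\alpha=\beta/\beta_c\le1$. In Equation 2, the true site leads a typical site at distance $r$ by about $2\alpha^2\log r^2$. There are about $r^2$ such rivals, and noise raises their combined log-weight to about $(1+\alpha^2)\log r^2$. The two balance at $\alpha=1$, the critical point of Gaussian multiplicative chaos.

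The same threshold governs the location of the largest logit. Above it, Equation 2 has a position error that is bounded in probability. Below it, every linear RNN selects the true site with probability $O(1/\log n)$ (Proposition 1). On the ring there is no threshold (Proposition 2).

### 4.2 One gate removes the threshold

Consider the two-layer network, started from zero,

$$\mathbf h_t=\lambda T\mathbf h_{t-1}+\mathbf y_t,\qquad\mathbf h'_t=T\mathbf h'_{t-1}+T^b\big[\mathbf y_t\odot(\mathbf h_t-\mathbf y_t)\big],\qquad\hat{\mathbf p}_t=\operatorname{softmax}(\mathbf h'_t).\tag{5}$$

Under Assumption 1 with $d=2$, for every $\beta>0$ there are $\lambda<1$ and $b$, independent of $n$, for which its loss is $O(1)$ (Theorem 3). Hence $\mathcal L_*=O(1)$, and Equation 4 also gives the least KL error of a linear RNN.

The gate multiplies each pixel by a prediction made from earlier frames. Let $\varrho$ be the expected $\lambda$-discounted number of meetings of two walks. The product has mean about $\beta^2\varrho$ at the target, and variance at most $\varrho$ under pure noise. The second layer thus sees a signal-to-noise ratio of order $\beta^4\varrho$. Planar recurrence makes this as large as we wish.

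### 4.3 Transient walks

Under Assumption 2, the Bayes loss is bounded whenever $\beta^2>2\log\Delta$ (Proposition 3). Nevertheless, for every fixed $\beta$ and $D$ (Theorem 4),

$$\mathcal L_1=\log n-O(1),\qquad\mathcal L_D=(1-o(1))\log n.\tag{6}$$

To leading order, a gated stack of fixed depth and gate degree does no better than ignoring its input. It cannot even place the true site on a list of its $o(n)$ highest logits with nonvanishing probability.

Transient walks rarely meet at large lags. We show that, as a result, erasing the target from old frames rarely changes the sign of a polynomial of bounded degree. Such a network cannot accumulate the evidence needed to single out one site among $n$.

### 4.4 One-hot tokens

Mah et al. use one-hot tokens with an arbitrary embedding. Equation 1 is a weak-emission limit of that setting. Let the walk move once per block of $\nu$ tokens, and let each token independently name site $z$ with probability

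$$E_{zx}=\frac1n+\frac{\beta}{\sqrt{n\nu}}\Big(\mathbb 1\{z=x\}-\frac1n\Big)\tag{7}$$

when the walk is at $x$. For large $\nu$ this is strictly positive, and it is the $n$-symbol analogue of the Mess3 emission matrix in [2].

For fixed $n$, $t$ and $D$, the optimal loss after $t$ blocks converges to $\mathcal L_D(t)$ as $\nu\to\infty$. The Bayes loss is asymptotically at most $\mathcal L_*(t)$ (Proposition 4). The gaps above therefore also occur with one-hot inputs, at any prescribed long horizon, once $\nu$ is large enough.

## 5 Discussion

Width does not make up for linearity in these models. Depth helps in the plane, where one gate restores bounded loss. In higher dimensions no fixed number of polynomial gates does.

The fastest-mixing walks are among the hardest. This is consistent with the contraction mechanism of [2], since these sparse matrices all have Birkhoff coefficient one. It does show that a spectral gap alone does not make an HMM easy for linear networks. Tracking thus supplies benchmarks on which a wide linear RNN provably cannot match Bayesian inference.

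**Limitations.** We score estimates of the hidden state, not next-token predictions, and we do not study training. The planar lower bound requires logits that are affine in the pixels, and a nonlinear encoder of each frame could change the threshold. The depth bound does not cover non-polynomial activations, normalization layers, or input-dependent transition matrices. The constants are not uniform in $\beta$, and we give no rate for the $o(1)$ in Equation 6. The transfer to tokens is a limit at fixed size and horizon.

## A The average past

We fix $t$ and index the past by its lag $0\le j<t$:

$$S_j=x_{t-j},\qquad\xi_j=\mathbf e_{S_j},\qquad Z_j=\mathbf z_{t-j},\qquad Y_j=\mathbf y_{t-j}.$$

Stacking the lags in Equation 1 gives $Y=\beta\xi+Z\in\mathbb R^{tn}$. Since $T$ is symmetric, $S$ is again a Markov chain with matrix $T$. We write $s(x)$ for the logit of site $x$, so the loss is $\mathbb E\log\sum_xe^{s(x)-s(x_t)}$. The positive constants $c,C$ may change from line to line.

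**Theorem 1.** *Let $(x_\tau)$ be any process on a finite set, and let $\mathbf y_\tau=\mu(x_\tau)+\mathbf z_\tau$ for any mean vectors $\mu(x)$ and independent standard Gaussian noise. Put $\mathbf c(x)=\mathbb E[Y\mid x_t=x]$. All logits that are affine in $Y$ have loss at least*

$$H\big(x_t\mid\mathbf c(x_t)+Z\big)\ \ge\ H(x_t)-\tfrac12\,\mathbb E\|\mathbf c(x_t)-\mathbb EY\|^2 .$$

*Proof.* For a fixed true state, the loss is a convex function of $Y$. Moreover $\mathbb E[Y\mid x_t,Z]=\mathbf c(x_t)+Z$. By Jensen's inequality, feeding the network $\mathbf c(x_t)+Z$ in place of $Y$ does not increase its expected loss. Any predictor based on that input has loss at least the conditional entropy.

The mutual information between $x_t$ and $\mathbf c(x_t)+Z$ is at most the average KL divergence of $\mathcal N(\mathbf c(x_t),I)$ from any fixed law. Choosing $\mathcal N(\mathbb EY,I)$ gives the second inequality. □

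For Equation 1, the block of $\mathbf c(x)-\mathbb EY$ at lag $j$ is $\beta(T^j\mathbf e_x-\mathbf 1/n)$. Its squared norm is $\beta^2(T^{2j}(x,x)-1/n)$, which proves Equation 3.

## B Walks on tori

Assumption 1 holds throughout this section. Let $P_j(z)=T^j(z,0)$, let $\bar P_j$ be the corresponding kernel on $\mathbb Z^d$, and let $|z|$ be the sup-norm distance from $z$ to $0$ on the torus. We often use

$$\langle P_j(\cdot-x),P_l\rangle=P_{j+l}(x).$$

The local central limit theorem [19, Theorem 2.1.1] gives

$$P_j(0)\ge\bar P_j(0)=(2\pi j)^{-d/2}(\det\Sigma)^{-1/2}\big(1+O(1/j)\big).\tag{8}$$

For $d=2$ we put $g=1/(4\pi\sqrt{\det\Sigma})=2/\beta_c^2$, so that $\bar P_{2j}(0)=g/j+O(j^{-2})$.

### B.1 Kernel and shell estimates

**Lemma 1.** *For all $j\ge0$ and all sites $z,z'$, with constants depending only on $\kappa$:*

(a) $|P_j(z)-1/n|\le C(1+j)^{-d/2}e^{-cj/N^2}$.

(b) $|P_j(z)-P_j(z')|\le C|z-z'|(1+j)^{-(d+1)/2}$.

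(c) $P_j(z)\le C\big((1+j)^{-d/2}+1/n\big)e^{-c|z|^2/(1+j)}$.

(d) *If $d=2$, then $\sum_{j<J}P_{2j}(0)=g\log J+O(1)$ for $1\le J\le N^2$, and $\mathcal K=g\log n+O(1)$.*

*Proof.* Assumption 1 gives $|\hat\kappa(q)|\le e^{-c|q|^2}$ on $[-\pi,\pi]^d$. We have

$$P_j(z)=\frac1n\sum_q\hat\kappa(q)^je^{iq\cdot z},\qquad q\in\tfrac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d .$$

The term $q=0$ is $1/n$, and every other $q$ has $|q|\ge2\pi/N$. Comparing the remaining sum with a Gaussian integral proves (a). The extra factor $|e^{iq\cdot z}-e^{iq\cdot z'}|\le C|q||z-z'|$ gives (b).

A walk that reaches $z$ moves at least $|z|/2$ during one half of its steps. Apply Hoeffding's inequality to that half and (a) to the other. This proves (c). The same argument bounds $\bar P_j$, without the term $1/n$.

For $d=2$ and $j\le N^2$, that bound gives $P_{2j}(0)-\bar P_{2j}(0)=\sum_{k\ne0}\bar P_{2j}(Nk)\le C/n$. Equation 8 then yields the first claim in (d). The second follows because $\mathcal K=\sum_j(P_{2j}(0)-1/n)$, and the terms with $j\ge N^2$ sum to $O(1)$ by (a). □

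For the upper bounds we take $t\ge N^2$. Our networks commute with translations, so we may condition on $x_t=0$. Let $I$ be the integer with $N/2<2^I\le N$. For $1\le i\le I$ define

$$V_i=\{x:2^{i-1}\le|x|<2^i\},\qquad J_i=4^i,\qquad\tau_i=i\log4,\qquad R_i=\log\sum_{x\in V_i}e^{s(x)-s(0)} .$$

Set $J_0=\tau_0=R_0=0$. The loss is then $\mathbb E\log\sum_{i=0}^Ie^{R_i}$.

We write $O_*(a)$ for a random variable whose $L^6$ norm is at most $Ca$. For example, the largest absolute value of $|V_i|$ centered Gaussians of bounded variance is $O_*(\sqrt i)$.

**Lemma 2.** *If $\delta>0$ and $X_r\le-\delta r+O_*(\sqrt r)$ for $r=1,2,\dots$, then $\mathbb E\log(1+\sum_re^{X_r})=O(1)$.*

*Proof.* Write the error terms as $W_r$. The logarithm is at most $C+\sum_r(W_r-\delta r/2)_+$. The $r$th summand has mean at most $\mathbb E|W_r|^6/(\delta r/2)^5\le Cr^{-2}$. □

**Lemma 3.** *Suppose the functions $k_j$ satisfy*

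$$0\le k_j(z)\le\frac{C}{1+j+|z|^2}\quad(j<N^2),\qquad|k_j(z)-k_j(z')|\le\frac{C|z-z'|}{(1+j)^{3/2}}\quad(\text{all }j).$$

*Let $w_j\in[0,C]$ depend only on the increments $S_l-S_{l-1}$ with $l>j$. Suppose that changing increment $l$ changes $w_j$ by at most $C\lambda^{l-j}$, for a fixed $\lambda<1$. Put*

$$\Phi(x)=\sum_{j<t}w_jk_j(S_j-x),\qquad\Phi_i=\sum_{j<J_i}w_jk_j(S_j).$$

*Then:*

(a) $\max_{x\in V_i}\Phi(x)-\Phi(0)\le-\Phi_i+O_*(1)$ *for* $1\le i\le I$.

(b) $\Phi_{i'}-\Phi_i=\mathbb E[\Phi_{i'}-\Phi_i]+O_*(\sqrt{i'-i})$ *for* $0\le i<i'\le I$.

*Proof.* **Item (a).** Let $x\in V_i$. The lags $j\ge J_i$ contribute at most $C2^i\sum_{j\ge4^i}j^{-3/2}\le C$ to $\Phi(x)-\Phi(0)$. It remains to bound $\sum_{j<J_i}w_jk_j(S_j-x)$.

Let $\sigma$ be the first lag with $|S_\sigma|>2^{i-2}$. For $j<\sigma$ we have $|S_j-x|\ge2^{i-2}$, so each such term is at most $C4^{-i}$. The terms with $\sigma\le j<J_i$ sum to at most $C\log_+(J_i/\sigma)$. These bounds are uniform in $x$. Kolmogorov's maximal inequality gives $\mathbb P(\sigma\le J_ie^{-u})\le Ce^{-u}$, so $\log_+(J_i/\sigma)=O_*(1)$.

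**Item (b).** Change increment $l$. For $j\ge l$, this moves $S_j$ by at most $C$ and leaves $w_j$ unchanged. For $j<l$, it affects only $w_j$. Hence $\Phi_{i'}-\Phi_i$ changes by at most

$$c_l=C\max(J_i,l)^{-1/2}\,\mathbb 1\{l<J_{i'}\}+C\sum_{j<l}\frac{\lambda^{l-j}}{1+j}.$$

The squares of the first term sum to at most $C(i'-i)$. The second term is the convolution of a summable sequence with a square-summable one, so its squares have bounded sum. The bounded differences inequality [20, Theorem 6.2] bounds the probability of a deviation of size $u$ by $2\exp(-2u^2/\sum_lc_l^2)$. This proves (b). □

### B.2 Linear RNNs

**Theorem 2 (Planar threshold).** *Suppose Assumption 1 holds with $d=2$, and let $\alpha=\beta/\beta_c$. Then*

$$\mathcal L_1=\begin{cases}(1-\alpha^2)\log n+O(1),&\alpha<1,\\ \Theta(\sqrt{\log n}),&\alpha=1,\\ O(1),&\alpha>1.\end{cases}$$

*Equation 2 attains these bounds for every $t\ge N^2$.*

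*Proof.* **Lower bound.** Since $\beta^2g=2\alpha^2$, the case $\alpha<1$ follows from Equation 3 and Lemma 1(d).

Let $\alpha=1$ and $t\ge N^2$. The vectors $\bar{\mathbf c}(x)=\mathbf c(x)-\mathbb EY$ all have squared norm $v=2\log n+O(1)$. Put

$$W=\bar{\mathbf c}(x_t)+Z,\qquad\ell_x=\langle\bar{\mathbf c}(x),W\rangle-v/2,\qquad\Lambda=\frac1n\sum_xe^{\ell_x}.$$

Then $-\log\mathbb P(x_t\mid W)=\log n+\log\Lambda-\ell_{x_t}$.

The variable $\Lambda$ is the density of $W$ relative to the standard Gaussian law, so $\mathbb P(\Lambda\le0.05)\le0.05$. Also $\ell_{x_t}\sim\mathcal N(v/2,v)$, so $\mathbb P(\ell_{x_t}\le v/2-\sqrt v)>0.15$. Thus $-\log\mathbb P(x_t\mid W)\ge\sqrt v-C$ with probability at least $0.1$. Theorem 1 gives a loss of at least $c\sqrt{\log n}$ for large $n$.

**Upper bound.** The logits of Equation 2 are $s(x)=\beta\eta(x)+\beta^2\Phi(x)$, where

$$\eta(x)=\sum_{j<t}\langle P_j(\cdot-x),Z_j\rangle$$

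and $\Phi$ has $k_j=P_j$ and $w_j=1$. Lemma 1 verifies the hypotheses of Lemma 3.

Let $\eta_i$ be the part of $\eta(0)$ from lags $j<J_i$, and put $U_i=\beta\eta_i+\beta^2\Phi_i$. Both $\operatorname{Var}\eta_i$ and $\mathbb E\Phi_i$ equal $\sum_{j<J_i}P_{2j}(0)$. Lemmas 1(d) and 3(b) give

$$\mathbb EU_i=2\alpha^2\tau_i+O(1),\qquad U_{i'}-U_i=2\alpha^2(\tau_{i'}-\tau_i)+O_*(\sqrt{i'-i}).\tag{9}$$

For $x\in V_i$, the Gaussian variable $\Gamma(x)=\eta(x)-\eta(0)+\eta_i$ satisfies

$$\operatorname{Var}\Gamma(x)\le\sum_{j<J_i}P_{2j}(0)+2\sum_{j\ge J_i}\big(P_{2j}(0)-P_{2j}(x)\big)\le g\tau_i+C,$$

by Lemma 1(b) and (d). Let $\theta=\min(1,1/\alpha)$ and $\psi=1/\theta+\theta\alpha^2$. Since $|V_i|\le Ce^{\tau_i}$,

$$\mathbb E\Big(\sum_{x\in V_i}e^{\beta\Gamma(x)}\Big)^\theta\le\sum_{x\in V_i}\mathbb Ee^{\theta\beta\Gamma(x)}\le Ce^{\theta\psi\tau_i}.$$

Markov's inequality gives $\log\sum_{x\in V_i}e^{\beta\Gamma(x)}\le\psi\tau_i+O_*(1)$. With Lemma 3(a), this yields

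$$R_i\le\psi\tau_i-U_i+O_*(1),\qquad0\le i\le I.\tag{10}$$

*Case $\alpha>1$.* Here $\psi=2\alpha$, so $R_i\le-2\alpha(\alpha-1)\tau_i+O_*(\sqrt i)$. Lemma 2 shows that the loss is bounded.

*Case $\alpha<1$.* Here $\psi=1+\alpha^2$. Put $\Xi=\psi\tau_I-U_I$, whose mean is $(1-\alpha^2)\log n+O(1)$. By Equations 9 and 10,

$$R_i-\Xi\le-(1-\alpha^2)(\tau_I-\tau_i)+O_*(\sqrt{I-i+1}).$$

Lemma 2 with $r=I-i+1$ bounds the loss by $\mathbb E\Xi+O(1)$.

*Case $\alpha=1$.* Here $\psi=2$. The loss is at most $\log(I+1)+CI^{1/6}+\mathbb E\max_i|U_i-2\tau_i|$. Decompose $[0,i]$ into dyadic intervals, at most one of each length. By Equation 9, the last expectation is at most

$$C\sum_{2^r\le I}(I/2^r)^{1/6}\,2^{r/2}\le C\sqrt I.\qquad\square$$

**Proposition 1.** *In the setting of Theorem 2, let $\hat x$ be the site with the largest logit, with ties broken in a fixed order.*

- *If $\beta>\beta_c$ and $t\ge N^2$, Equation 2 satisfies $\mathbb P(|\hat x-x_t|\ge2^{i-1})\le Ci^{-2}$ for $i\ge1$.*
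- *If $\beta<\beta_c$, all affine logits satisfy $\mathbb P(\hat x=x_t)\le C/\log n$ at every time.*

*Proof.* **Above the threshold.** The event $\hat x\in V_i$ implies $R_i\ge0$. By the case $\alpha>1$ above, this has probability at most $Ci^{-3}$. Sum over the shells.

**Below the threshold.** We may take $n$ large. Subtract $\beta/n$ from each pixel, so that the input is $\bar\xi+Z$ with $\bar\xi=\beta(\xi-\mathbf 1/n)$. The decision regions $C_x$ are convex and partition the input space. The function $\varphi_x(v)=\mathbb P(v+Z\in C_x)$ is a convolution of log-concave functions, and hence is log-concave [21].

Let $\delta=1/\log n$. Since $\sum_x\varphi_x(0)=1$, all but $\delta n$ sites have $\varphi_x(0)\le1/(\delta n)$. Fix such a site. With $\Psi$ the standard normal distribution function, the Neyman–Pearson lemma gives $\varphi_x(v)\le\Psi(\Psi^{-1}(\varphi_x(0))+\|v\|)$. The convex set $\{\varphi_x\ge\delta\}$ therefore misses an open ball about $0$ of radius $r=(1-o(1))\sqrt{2\log n}$. It thus lies in a half-space $\{\langle u,v\rangle\ge r\}$ with $\|u\|=1$.

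Given $x_t=x$, the mean of $\langle u,\bar\xi\rangle$ is at most $\beta\sqrt{\mathcal K}=(\alpha+o(1))\sqrt{2\log n}$. We claim that its variance is $O(1)$. Chebyshev's inequality then gives $\mathbb P(\varphi_x(\bar\xi)\ge\delta\mid x_t=x)\le C/\log n$. Hence $\mathbb P(\hat x=x_t)\le2\delta+C/\log n$.

To prove the claim, translate $x$ to $0$ and split $\sum_ju_j(S_j)$ at lag $N^2$. For $j\le l<N^2$ we have

$$|\operatorname{Cov}(u_j(S_j),u_l(S_l))|\le C(1+j)^{-1/4}(1+l)^{-3/4}\|u_j\|\|u_l\|.\tag{11}$$

If $l\le2j+1$, this follows from $\mathbb Eu_j(S_j)^2\le C\|u_j\|^2/(1+j)$ and the same bound at lag $l$. Otherwise, replace $u_l(S_l)$ by its conditional mean $(T^{l-j}u_l)(S_j)$. By Cauchy–Schwarz and Lemma 1(b),

$$|(T^{l-j}u_l)(z)-(T^{l-j}u_l)(0)|^2\le C|z|(1+l)^{-3/2}\|u_l\|^2 .$$

Since $\mathbb E|S_j|\le C\sqrt{1+j}$, Equation 11 follows. Schur's test with weights $(1+j)^{-1/2}$ now bounds the variance of the first part by $C\|u\|^2$.

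For $N^2\le j\le l$, we have $P_j\le C/n$, and $T$ contracts mean-zero vectors by a factor $e^{-c/n}$. The covariance is then at most $Cn^{-1}e^{-c(l-j)/n}\|u_j\|\|u_l\|$ in absolute value. These coefficients have bounded row sums, which bounds the second part. □

**Proposition 2.** *Suppose Assumption 1 holds with $d=1$. For every $\beta>0$, some linear RNN has loss $O(1)$ for all $t\ge N^2$.*

*Proof.* Let $k_j=\theta(1+j)^{-1/2}P_j$ for $j<N^2$, and $k_j=0$ otherwise. A delay line realizes the logits

$$s(x)=\sum_j\langle k_j(\cdot-x),Y_j\rangle=\sum_j\langle k_j(\cdot-x),Z_j\rangle+\beta\Phi(x).$$

By Lemma 1, Lemma 3 applies with $w_j=1$. The noise term has variance at most $C\theta^2\sum_j(1+j)^{-3/2}=O(1)$. Equation 8 gives $\mathbb E\Phi_i\ge c\theta i$, with $c$ independent of $\theta$. Hence $R_i\le(\log2-c\beta\theta)i+O_*(\sqrt i)$. Choose $\theta$ large and apply Lemma 2. □

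### B.3 Two layers

**Theorem 3 (Planar tracking with one gate).** *Suppose Assumption 1 holds with $d=2$. For every $\beta>0$ there are $\lambda\in(0,1)$ and $b\in\mathbb N$, independent of $N$, such that Equation 5 has loss $O(1)$ for all $t\ge N^2$. In particular, $\mathcal L_*\le\mathcal L_2=O(1)$.*

*Proof.* Here $C_0$ denotes constants that depend only on $\kappa$. Other constants may also depend on $\beta$, $\lambda$ and $b$. Put

$$\varrho=\sum_{l\ge1}\lambda^lP_{2l}(0),\qquad k_j=P_{j+b},\qquad(KY)_j=\sum_{1\le l<t-j}\lambda^lT^lY_{j+l}.$$

Both $\varrho$ and $\|K\|_{\rm op}$ are at most $1/(1-\lambda)$. Each row of $K$ has squared norm at most $\varrho$. By Equation 8, $\varrho\to\infty$ as $\lambda\to1$, uniformly in $N$.

Let $\Pi_x$ be the diagonal matrix with entry $k_j(z-x)$ at lag $j$ and site $z$. Unrolling Equation 5 gives $s(x)=\langle Y,\Pi_xKY\rangle$. With $Q_x=(\Pi_x-\Pi_0)K$,

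$$s(x)-s(0)=\beta^2\langle\xi,Q_x\xi\rangle+\beta\langle Z,(Q_x+Q_x^\top)\xi\rangle+\langle Z,Q_xZ\rangle.$$

We bound the maximum of each term over $x\in V_i$.

**Signal.** We have $\langle\xi,\Pi_xK\xi\rangle=\Phi(x)$, with weights

$$w_j=\sum_{1\le l<t-j}\lambda^lP_l(S_{j+l}-S_j).$$

These weights and the kernels $k_j$ satisfy the hypotheses of Lemma 3. The weight $w_j$ is independent of $S_j$, and $\mathbb Ew_j\ge\varrho-C\lambda^{t-j}$. Also $\mathbb Ek_j(S_j)=P_{2j+b}(0)$. Equation 8 gives $\mathbb E\Phi_i\ge\varrho g\tau_i-C$. The first term is therefore at most $-\beta^2\varrho g\tau_i+O_*(\sqrt i)$.

**Cross term.** By Lemma 1(a), the entries of $\Pi_x-\Pi_0$ at lag $j$ are at most $C_0/(j+b)$ in absolute value. These bounds are square-summable. Since $\|\xi_j\|=1$ and $\|(K\xi)_j\|\le C$, both $\|Q_x\xi\|$ and $\|Q_x^\top\xi\|$ are bounded. Given the path, the second term is a centered Gaussian of bounded variance. Its maximum is $O_*(\sqrt i)$.

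**Noise.** Choose $b\ge C_0/(1-\lambda)$, so that $\|Q_x\|_{\rm op}\le1$. By Lemma 1(b) and (d),

$$\|Q_x\|_{\rm F}^2\le2\varrho\sum_{j\ge0}\big(P_{2j}(0)-P_{2j}(x)\big)\le C_0\varrho i .$$

The matrix $Q_x$ has zero diagonal. For any such matrix $Q$, the Gaussian chaos inequality [20, Example 2.12], applied to its symmetric part, gives

$$\mathbb P\big(\langle Z,QZ\rangle>2\|Q\|_{\rm F}\sqrt u+2\|Q\|_{\rm op}u\big)\le e^{-u}.$$

Since $\log|V_i|\le C_0i$, a union bound shows that the third term is at most $C_0(1+\sqrt\varrho)i+O_*(\sqrt i)$.

Adding the three bounds and $\log|V_i|$ gives

$$R_i\le\big[C_0(1+\sqrt\varrho)-\beta^2\varrho g\log4\big]\,i+O_*(\sqrt i).$$

For $\lambda$ close enough to one, the bracket is at most $-1$ for every $N$. Lemma 2 completes the proof. □

## C Transient walks

### C.1 The forward filter

**Proposition 3.** *Suppose each column of $T$ has at most $\Delta$ nonzero entries and $\beta^2>2\log\Delta$. Then $\mathcal L_*(t)=O(1)$ for $t\ge C\log n$.*

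*Proof.* Put $\ell_r(x)=\exp(\beta y_r(x)-\beta^2/2)$. Give a path $(a_0,\dots,a_\tau)$ the weight $n^{-1}\prod_{r=1}^\tau T(a_r,a_{r-1})\ell_r(a_r)$. We may rescale $\rho_\tau(x)$ to be the total weight of the paths ending at $x$.

Classify the paths of length $t$ by the last time $t-j$ at which they agree with the true path. Class $j$ has weight $\rho_{t-j}(x_{t-j})W_j$, where $W_j$ sums over continuations that avoid the true path. Let $W_\infty$ be the weight of the paths that never agree with it. Off the true path, the factors $\ell_r(x)$ are independent with mean one. Hence each $W_j$, including $W_\infty$, has conditional mean at most one given the true path and the noise along it.

Let $B_j=\prod_{r=t-j+1}^tT(x_r,x_{r-1})\ell_r(x_r)$. Then $\rho_t(x_t)\ge\rho_{t-j}(x_{t-j})B_j$, and so

$$\frac1{p_t(x_t)}\le\sum_{j=0}^t\frac{W_j}{B_j}+\frac{nW_\infty}{B_t}.$$

For $\theta\in(0,1)$ we have $\sum_zT(z,x)^{1-\theta}\le\Delta^\theta$ and $\mathbb E\ell_r(x_r)^{-\theta}=e^{-\theta(1-\theta)\beta^2/2}$. Therefore $\mathbb EB_j^{-\theta}\le q^j$, where $q=(\Delta e^{-(1-\theta)\beta^2/2})^\theta$. Choose $\theta$ small enough that $q<1$. Subadditivity of $u\mapsto u^\theta$ and Jensen's inequality give

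$$\mathcal L_*(t)\le\frac1\theta\log\mathbb E\,p_t(x_t)^{-\theta}\le\frac1\theta\log\Big(\frac1{1-q}+n^\theta q^t\Big).\qquad\square$$

### C.2 Erasing the target

For a polynomial $f$, put $\|f\|^2=\mathbb Ef(Z)^2$. The Carbery–Wright inequality [22] states that every nonzero $f$ of degree at most $D$ satisfies, in any dimension,

$$\mathbb P\big(|f(Z)|\le u\|f\|\big)\le CDu^{1/D}.\tag{12}$$

Let $S$ be any random path independent of $Z$. For a set $B$ of lags, let $\xi_B$ agree with $\xi$ on $B$ and vanish elsewhere. Let $\Omega_B$ count the lags in $B$ at which $S$ meets an independent copy of itself.

**Lemma 4.** *For all $\varepsilon,D,\beta,C_1$ there is $\delta>0$ with the following property. If $B'\subseteq B$, $\mathbb E\Omega_B^{4D}\le C_1$ and $\mathbb E\Omega_{B\setminus B'}\le\delta$, then every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb P\big(\operatorname{sgn}f(Z+\beta\xi_B)\ne\operatorname{sgn}f(Z+\beta\xi_{B'})\big)\le\varepsilon .$$

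*Proof.* Let $W$ be a random tensor of order $r$, independent of $Z$, and let $\tilde W$ be an independent copy. For a fixed tensor $V$,

$$\mathbb E\langle V,W\rangle^2=\langle V\otimes V,\mathbb E[W\otimes W]\rangle\le\|V\|^2\big(\mathbb E\langle W,\tilde W\rangle^2\big)^{1/2}.$$

The Hermite expansion gives $\mathbb E\|\nabla^rf(Z)\|^2\le D^r\|f\|^2$. Hence

$$\mathbb E\langle\nabla^rf(Z),W\rangle^2\le D^r\|f\|^2\big(\mathbb E\langle W,\tilde W\rangle^2\big)^{1/2}.\tag{13}$$

The case $f=0$ is trivial, so assume $\|f\|=1$.

**The two values are close.** For $1\le r\le D$, take $W=\xi_B^{\otimes r}-\xi_{B'}^{\otimes r}$. Then $\langle W,\tilde W\rangle=\Omega_B^r-\Omega_{B'}^r$. This lies between $0$ and $\Omega_B^D$, and it vanishes unless $\Omega_{B\setminus B'}\ge1$. Its second moment is at most $(C_1\delta)^{1/2}$ by Cauchy–Schwarz. Taylor expansion about $Z$ and Equation 13 give

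$$\mathbb E|f(Z+\beta\xi_B)-f(Z+\beta\xi_{B'})|^2\le C\delta^{1/4}.\tag{14}$$

**The second value is rarely small.** Let $f_0,\dots,f_D$ be the Hermite components of $f$, and fix $\zeta\in(0,1)$. Choose $k$ to maximize $\zeta^{-k}\|f_k\|$. Then $\|f_l\|\le\zeta\|f_k\|$ for $l>k$, and $\|f_k\|\ge\zeta^D/\sqrt{D+1}$.

For a fixed path, the degree-$k$ component of $f^*=f(\cdot+\beta\xi_{B'})$ is

$$f^*_k=f_k+\sum_{r=1}^{D-k}\frac{\beta^r}{r!}\big\langle\nabla^rf_{k+r},\xi_{B'}^{\otimes r}\big\rangle .$$

Equation 13 gives $\mathbb E\|f^*_k-f_k\|^2\le C\zeta^2\|f_k\|^2$. Thus $\|f^*\|\ge\|f_k\|/2$ except with probability $C\zeta^2$. Applying Equation 12 conditionally on the path,

$$\mathbb P(|f^*(Z)|\le u)\le C\zeta^2+Cu^{1/D}/\zeta .$$

Together with Equation 14, this bounds the probability of a sign change by $C\zeta^2+Cu^{1/D}/\zeta+C\delta^{1/4}/u^2$. Choose $\zeta$, then $u$, then $\delta$. □

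Under Assumption 2, let $m$ be the least nonnegative integer with $A(1+m)^{-\gamma}\le1/(2n)$. Then $m\to\infty$ with $n$, and for $j\ge m$ all entries of $T^j$ lie in $[1/(2n),3/(2n)]$.

**Lemma 5.** *Suppose Assumption 2 holds, and let $r\ge1$ and $1\le J\le m$ be integers. A walk from any fixed site satisfies*

$$\mathbb E\Omega_{[0,m]}^r\le C_r,\qquad\mathbb E\Omega_{[J,m]}\le CJ^{1-\gamma}.$$

*A walk conditioned on any values of $S_0$ and $S_{2m}$ satisfies*

$$\mathbb E\Omega_{[0,2m]}^r\le C_r,\qquad\mathbb E\Omega_{[J,2m-J]}\le CJ^{1-\gamma}.$$

*Proof.* Let $\omega_j$ be the largest entry of $T^j$. Minimality of $m$ gives $\omega_j\le C(1+j)^{-\gamma}$ for $j\le m$. Fix the second path. The first walk meets it at lags $j_1\le\dots\le j_r$ with probability at most $\omega_{j_1}\omega_{j_2-j_1}\cdots\omega_{j_r-j_{r-1}}$. Summing gives

$$\mathbb E\Omega_{[0,m]}^r\le r!\Big(\sum_{j\le m}\omega_j\Big)^r,\qquad\mathbb E\Omega_{[J,m]}\le\sum_{J\le j\le m}\omega_j .$$

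The first half of a conditioned walk has density $T^m(S_{2m},S_m)/T^{2m}(S_{2m},S_0)\le3$ relative to the free walk. By symmetry of $T$, the same bound holds for the reversed second half. Apply the preceding estimates to each half. □

### C.3 Networks of bounded degree

**Theorem 4 (Failure at bounded degree).** *Suppose Assumption 2 holds, and fix $\beta$ and $D$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, all $t$, and all logits of degree at most $D$,*

$$\mathbb P\big(\#\{x:s(x)\ge s(x_t)\}\ge cn\big)\ge1-\varepsilon.\tag{15}$$

*Consequently $\mathcal L_D=(1-o(1))\log n$. Moreover $\mathcal L_1=\log n-O(1)$.*

*Proof.* Uniform guessing gives $\mathcal L_D\le\log n$. The last claim follows from Equation 3, since $\mathcal K=O(1)$.

For Equation 15 we may assume $t>2m$, because a polynomial can ignore old frames. Draw rivals $a_1,\dots,a_K$ independently and uniformly. Say that the true site *wins* if $s(x_t)>\max_is(a_i)$. Fix integers $1\le J\le J'$, and take $n$ large enough that $m\ge2J'$. Lemmas 4 and 5 provide a function $\epsilon(J)\to0$, independent of $n$, that bounds the probability of a sign change in both uses of Lemma 4 below.

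**Step 1: separate the recent past from the remote past.** Condition on the rivals, on $S_0$ and $S_{2m}$, and on the frames at lags beyond $2m$. Each difference $s(x_t)-s(a_i)$ is then a polynomial in the remaining frames. Erase the target from the lags $[J',2m-J']$. By Lemma 4, the probability of winning changes by at most $K\epsilon(J')$.

Now remove the conditioning. The modified input depends on the path only through $(S_j)_{j<J'}$ and $(S_j)_{j>2m-J'}$. These segments are at least $m$ steps apart. Their joint law therefore has density at most $3/2$ relative to the product of their marginals. At the cost of this factor, we take them to be independent.

Condition on the remote segment and absorb its contribution into the polynomials. The input becomes

$$Y=Z+\beta\xi_{[0,J')},$$

where $S$ is a free walk from a uniform site $x$.

**Step 2: select one rival without looking near the target.** Let

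$$\mathcal C_x=\{(j,z):j<J',\ T^j(z,x)>0\}$$

be the set of pixels that the recent path can reach. Let $Z^x$ be $Z$ with these pixels independently resampled. Let $a^*$ be a rival with the largest logit on the input $Z^x$. Winning implies the event

$$\mathcal E=\{s(x;Y)>s(a^*;Y)\}.$$

We first bound its probability $\mathbb Q(\mathcal E)$ when the target is absent, that is, when $Y=Z$.

Each pixel belongs to $\mathcal C_x$ for at most $\Delta^{J'}$ sites $x$. A Hermite monomial of degree at most $D$ involves at most $D$ pixels. Averaging over $x$, any fixed polynomial $f$ of degree at most $D$ therefore satisfies

$$\mathbb E|f(Z)-f(Z^x)|^2\le\frac{2D\Delta^{J'}}{n}\|f\|^2 .$$

Apply this and Equation 12 to the differences $s(a_i)-s(a_l)$, which do not depend on $x$. The rivals have the same order on $Z$ and on $Z^x$ with probability $1-o(1)$. Here $o(1)$ tends to zero as $n\to\infty$ with $K$ and $J'$ fixed, uniformly over the logits.

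The sites $x,a_1,\dots,a_K$ are exchangeable and independent of $Z$. So $x$ strictly beats all the rivals on the input $Z$ with probability at most $1/(K+1)$. Hence

$$\mathbb Q(\mathcal E)\le1/K+o(1).$$

**Step 3: restore the target.** Condition on $x$, the rivals and $Z^x$. This fixes $a^*$ and all pixels outside $\mathcal C_x$. The pixels of $Z$ inside $\mathcal C_x$ remain independent standard Gaussians, and $S$ remains a free walk from $x$. Thus $\mathcal E=\{f(Y)>0\}$ for a *single* polynomial $f$ of those pixels.

By Lemma 4, erasing the lags $[J,J')$ changes the conditional probability of $\mathcal E$ by at most $\epsilon(J)$. The remaining shift has squared norm $\beta^2J$. For each fixed path, its Gaussian likelihood ratio has second moment $e^{\beta^2J}$. Cauchy–Schwarz gives

$$\mathbb P(\mathcal E\mid x,a_{1:K},Z^x)\le\epsilon(J)+e^{\beta^2J/2}\,\mathbb Q(\mathcal E\mid x,a_{1:K},Z^x)^{1/2}.$$

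**Conclusion.** Average this bound using Jensen's inequality, and combine the three steps:

$$\mathbb P(\text{win})\le K\epsilon(J')+\tfrac32\Big[\epsilon(J)+e^{\beta^2J/2}\big(1/K+o(1)\big)^{1/2}\Big].$$

Choose $J$, then $K$, then $J'$, so that the right side is at most $\varepsilon/2$ for all large $n$.

If fewer than $n/(2K)$ sites satisfy $s(x)\ge s(x_t)$, the true site wins with conditional probability at least $1/2$. This proves Equation 15 with $c=1/(2K)$. On the event in Equation 15, $\hat p_t(x_t)\le1/(cn)$. The loss is therefore at least $(1-\varepsilon)\log(cn)$, and $\varepsilon$ was arbitrary. □

## D One-hot tokens

**Proposition 4.** *Fix $T$, $\beta$, $t$ and $D$. In the token model of Equation 7, let $\mathcal L_D^\nu(t)$ be the infimum of the loss for $x_t$ after $t$ blocks, over logits of degree at most $D$ in the one-hot inputs. Let $\mathcal L_*^\nu(t)$ be the Bayes loss. Then*

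$$\lim_{\nu\to\infty}\mathcal L_D^\nu(t)=\mathcal L_D(t),\qquad\limsup_{\nu\to\infty}\mathcal L_*^\nu(t)\le\mathcal L_*(t).$$

*Proof.* Given the path, the tokens within a block are exchangeable. By convexity, averaging the logits over permutations within blocks does not increase the loss. The averaged logits are polynomials of degree at most $D$ in the count vectors $\mathbf n_1,\dots,\mathbf n_t$. Every such polynomial is itself allowed.

The vectors $\sqrt{n/\nu}\,(\mathbf n_\tau-\nu\mathbf 1/n)$ converge in law, jointly with the path, to the projections of the frames $\mathbf y_\tau$ onto $\mathbf 1^\perp$. All their moments stay bounded. The components of the frames along $\mathbf 1$ are independent of the path and of these projections. Averaging them out shows that polynomials in the projections suffice for $\mathcal L_D(t)$.

Normalize the logits to sum to zero. The losses are then convex functions on a fixed finite-dimensional space of polynomials. They converge pointwise, and hence locally uniformly. The limiting loss is at least $\mathbb E[\max_xs(x)-s(x_t)]$. This expression is continuous and positively homogeneous in $s$. It is positive for $s\ne0$, because each conditional law of the projected frames has full support. The limiting loss is therefore coercive, and convexity implies that the infima converge.

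For the Bayes loss, feed the normalized counts to the Gaussian forward filter. Its log-probabilities are Lipschitz in the frames and do not depend on their components along $\mathbf 1$. The loss of this predictor thus converges to $\mathcal L_*(t)$. □
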